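\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Can One Hear a Decision Problem in a Blank Signal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Bayesian expected-utility maximizer with finitely many states, finitely many undominated actions, and a known full-support prior. Whitmeyer (2024) showed that finitely many ordinal and cardinal comparisons of experiments, suitably chosen for her problem, identify her value function up to an affine function. We give a shorter, direct proof. It compares full information with experiments that either announce the state or send a blank, and it ends with one line of convexity. The same experiments show that at most one of the comparisons has to be cardinal.
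\end{abstract}

\noindent\textbf{\textit{Keywords:}} Value of Information, Identification, Convexity\\
\textbf{\textit{JEL Classifications:}} D81; D83

\section{Motivation}

Why should finitely many facts about an agent's taste for information determine her payoffs? \citet[Theorem 3.7]{W24} proves that they can. His agent is Bayesian and maximizes expected utility, with finitely many states, finitely many undominated actions, and a known full-support prior. For every such agent, some finite list of rankings of experiments and utility differences between experiments determines her value function up to an affine function. The list is allowed to depend on the agent.

The original proof, the only one we know of, works through the geometry of the \emph{cells}, the sets of beliefs at which the various actions are optimal. One family of comparisons makes the value function affine on each cell. A second produces a kink between each pair of adjacent cells. A third measures the size of each kink, using posteriors on a segment that crosses the common facet and is taken to contain the prior. The value function is then rebuilt by moving from cell to adjacent cell.

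Our proof measures values instead of kinks. Offer the agent an experiment that either announces the state or sends a blank that leaves her with belief \(x\). Her loss relative to full information reveals her normalized value at \(x\). Do this at the vertices of each cell and at their average, and convexity determines every other value. This is the entire proof of Theorem \ref{main}. It uses one family of comparisons and treats each cell separately. It needs no preliminary identification of the cells, no facets or adjacency, and no placement of the prior.

Two consequences follow, under the same finiteness and full-support assumptions. Corollary \ref{ordinal} shows that rankings alone determine the value function up to positive scale and an affine function, so that a single utility difference suffices. Corollary \ref{prior} recovers Whitmeyer's result that the value of information can be identified when the prior is unknown.

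\section{The Question}

The model is that of \citet{W24}. The set of states \(\Theta\) is finite, and \(\Delta\subset\mathbb{R}^{\Theta}\) is the simplex of beliefs, with vertices \(e_\theta\). A decision-maker (DM) has a full-support prior \(\mu\), a set of actions \(A\), and a bounded utility function \(u\colon A\times\Theta\to\mathbb{R}\). Call an action \emph{undominated} if it is uniquely optimal at some belief, with duplicate actions counted once. There are finitely many undominated actions \(a_1,\dots,a_t\), and at every belief one of them is optimal.

An experiment \(\pi\) assigns a distribution of signals to each state. Write \(W(\pi)\) for the DM's expected utility when she sees the signal and responds optimally. An observer knows \(\Theta\) and \(\mu\), and is shown finitely many statements of the forms
\[
W(\pi)>W(\pi'),\qquad W(\pi)=W(\pi'),\qquad W(\pi)=W(\pi')+\zeta\quad(\zeta\in\mathbb{R}).
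\]
The question is whether some such list determines \(u\) on the undominated actions, apart from their names and a term that depends only on the state.

\subsection{Restating the Question in Beliefs}

Let \(\ell_i(x)=\sum_\theta x_\theta u(a_i,\theta)\). The DM's \emph{value function} is \(V=\max_i\ell_i\), and its \emph{cells} are
\[
C_i=\{x\in\Delta:\ \ell_i(x)\ge\ell_j(x)\text{ for all }j\}.
\]
The cells cover \(\Delta\), and \(V\) is affine on each. We use one textbook fact about them: a nonempty bounded set defined by finitely many weak linear inequalities is the convex hull of its finitely many vertices \citep[Sections 18--19]{R70}.

An experiment induces a distribution \(F\) of posteriors with mean \(\mu\), and \(W(\pi)=\E_FV\). The observer's data are therefore conditions on an unknown function \(U\colon\Delta\to\mathbb{R}\). In Whitmeyer's terminology, for \(F\) and \(G\) induced by experiments, the conditions \(\E_FU>\E_GU\) and \(\E_FU=\E_GU\) are \emph{ordered expectations}, and \(\E_FU=\E_GU+\zeta\) is a \emph{utility difference}.

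It is enough to recover \(V\) up to an affine function, because the \(\ell_i\) are exactly the affine functions that agree with \(V\) on a nonempty relatively open subset of \(\Delta\). Indeed, \(\ell_i=V\) near a belief at which \(a_i\) is uniquely optimal, while any other affine function meets \(V\) only within finitely many hyperplanes. Adding an affine \(\varphi\) to \(V\) thus amounts to adding \(\varphi(e_\theta)\) to every \(u(a_i,\theta)\).

\section{Answering the Question}

\begin{definition}
A finite collection of ordered expectations and utility differences \emph{identifies} \(V\) if \(V\) satisfies it and every value function that satisfies it differs from \(V\) by an affine function.
\end{definition}

The next result contains Theorem 3.7 of \citet{W24}.

\begin{theorem}\label{main}
Let \(\mu\) have full support, and let \(V\) be a maximum of finitely many affine functions on \(\Delta\). There is a finite collection of utility differences that identifies \(V\). In fact, every convex \(U\colon\Delta\to\mathbb{R}\) that satisfies the collection differs from \(V\) by an affine function.
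\end{theorem}

\begin{proof}
Adding an affine \(\varphi\) to \(U\) adds the same constant \(\varphi(\mu)\) to every \(\E_FU\), so it affects no comparison. Subtracting \(\sum_\theta x_\theta U(e_\theta)\) from \(U(x)\), and likewise for \(V\), we may assume that both functions are \emph{normalized}: they vanish at every \(e_\theta\).

Put \(\varepsilon=\min_\theta\mu_\theta>0\). For \(x\in\Delta\), consider the experiment that, in state \(\theta\), sends a blank with probability \(\varepsilon x_\theta/\mu_\theta\le1\) and otherwise announces \(\theta\). The blank has total probability \(\varepsilon\) and leads to posterior \(x\). Let \(F_x\) be the resulting distribution of posteriors, and let \(F^*\) be the one induced by full information. Then
\begin{equation}\label{eval}
\E_{F_x}U=\varepsilon U(x)\qquad\text{and}\qquad\E_{F^*}U=0.
\end{equation}
Let \(S\) be the finite set consisting of the vertices of each cell and, for each cell, the average of its vertices. Our collection is
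\begin{equation}\label{data}
\E_{F_x}U=\E_{F^*}U+\varepsilon V(x)\qquad(x\in S).
\end{equation}
By \eqref{eval}, it says precisely that \(U=V\) on \(S\). In particular, \(V\) satisfies it.

Suppose a convex \(U\) satisfies \eqref{data}, and let \(x\in\Delta\). Choose a cell containing \(x\), with vertices \(v_1,\dots,v_k\) and vertex average \(b\). The function \(D=U-V\) is convex on this cell, since \(V\) is affine there, and it vanishes at \(v_1,\dots,v_k\) and \(b\). Write \(x=\sum_j\lambda_jv_j\) as a convex combination. Then
\[
b=\frac1k\,x+\sum_{j=1}^k\frac{1-\lambda_j}{k}\,v_j
\]
is a convex combination too. Applying convexity first to \(b\) and then to \(x\) gives
\[
0=kD(b)\le D(x)\le\sum_{j=1}^k\lambda_jD(v_j)=0.
\]
Hence \(U(x)=V(x)\).
\end{proof}

For an illustration, let the DM earn \(1\) for correctly guessing one of two equally likely states, and \(0\) otherwise. With \(x\) the probability of the first state, her normalized value function is \(-\min\{x,1-x\}\), and \(S=\{0,\frac14,\frac12,\frac34,1\}\). The endpoints give trivial conditions. The other three say that the experiments whose blanks lead to \(\frac14\), \(\frac12\), and \(\frac34\) fall short of full information by \(\frac18\), \(\frac14\), and \(\frac18\) utils. These three numbers identify her problem.

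The proof does not economize on data. It uses one comparison per vertex and one per cell, which with many states can be more than the original proof uses. Almost none of the data need be cardinal, however, since each loss can be expressed as an equivalent chance of learning nothing.

\begin{corollary}\label{ordinal}
Let \(\mu\) and \(V\) be as in Theorem \ref{main}. There is a finite collection of ordered expectations whose convex solutions are exactly the functions \(\psi V+\varphi\), with \(\psi>0\) and \(\varphi\) affine. Together with at most one utility difference, it identifies \(V\).
\end{corollary}

\begin{proof}
Normalize as before, so that \(V\le0\) by convexity. If \(V=0\), then \eqref{data} already consists of ordered expectations and we are done. Otherwise \(V\) is negative somewhere. Jensen's inequality and \eqref{eval} give \(V(\mu)\le\varepsilon V(x)\le0\) for all \(x\in\Delta\). Hence \(V(\mu)<0\) and
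\[
p_x=\varepsilon V(x)/V(\mu)\in[0,1].
\]
Let \(\delta_\mu\) be the point mass at \(\mu\), and put \(G_x=p_x\delta_\mu+(1-p_x)F^*\). This distribution is induced by sending a blank with probability \(p_x\) in every state and otherwise announcing the state. Take the ordered expectations
\[
\E_{F^*}U>\E_{\delta_\mu}U\qquad\text{and}\qquad\E_{F_x}U=\E_{G_x}U\quad(x\in S).
\]
For normalized \(U\), the first says that \(\psi=U(\mu)/V(\mu)\) is positive. The others say that \(\varepsilon U(x)=p_xU(\mu)\), that is, \(U=\psi V\) on \(S\). Every positive multiple of \(V\) is therefore a solution. Conversely, if \(U\) is a normalized convex solution, then \(U/\psi\) satisfies \eqref{data}, and so \(U=\psi V\) on \(\Delta\). Finally, the utility difference \(\E_{F^*}U=\E_{\delta_\mu}U-V(\mu)\) says that \(\psi=1\).
\end{proof}

Since \(\psi V+\varphi\) has the same cells as \(V\), rankings alone identify the cells. This is Lemma 3.2 of \citet{W24}, on which the original proof rests. Also, when \(V\) is not affine the remaining utility difference cannot be dropped, because \(V\) and \(2V\) rank experiments alike (his Proposition 3.5).

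\section{Doing Without the Prior}

What if the observer is not told \(\mu\)? The collection \eqref{data} can be read as a list of statements \(W(\pi)=W(\pi')+\zeta\) about fixed experiments, and these statements make sense for a DM with any prior. The \emph{value of information} of \(\pi\) is \(W(\pi)-W(\pi_0)\), where \(\pi_0\) is uninformative. We obtain Theorem 4.4 of \citet{W24}.

\begin{corollary}\label{prior}
Fix a DM as in Section 2, with prior \(\mu\) and utility \(u\), and read her collection \eqref{data} as statements about experiments. Every DM who satisfies these statements, whatever her full-support prior, assigns the same value of information as the given DM to every experiment. Such a DM exists for every full-support prior.
\end{corollary}

\begin{proof}
A DM with prior \(\nu\) and utility \(\hat u\) has
\[
\hat W(\pi)=\sum_s\max_a\sum_\theta\pi(s\mid\theta)\,\nu_\theta\,\hat u(a,\theta).
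\]
(For a general signal space, use densities with respect to \(\sum_\theta\pi(\cdot\mid\theta)\) and integrate over \(s\).) This depends only on the products \(\nu_\theta\hat u(a,\theta)\). It is therefore unchanged if we give her prior \(\mu\) and utility \(\nu_\theta\hat u(a,\theta)/\mu_\theta\). If she satisfies the statements, Theorem \ref{main} shows that the value function of this reweighted utility is \(V+\varphi\) with \(\varphi\) affine. Then \(\hat W=W+\varphi(\mu)\), and the constant cancels in the value of information.

For existence, pair the prior \(\nu\) with the utility \(\mu_\theta u(a,\theta)/\nu_\theta\), which gives \(\hat W=W\). This DM belongs to the model, since at belief \(x\) she ranks actions as the given DM does at the belief proportional to \((x_\theta\mu_\theta/\nu_\theta)_\theta\).
\end{proof}

\section{Related Work}

The question, the model, and the identification theorems, with and without a known prior, are due to \citet{W24}. His Lemma 3.2 already tests whether a convex function is affine on a cell by comparing the cell's vertices with their barycenter. Our closing inequality is a variant of that test, and an instance of the standard fact that a convex function maximized at a relative interior point is constant \citep[Theorem 32.1]{R70}. What we add is to apply the test to \(U-V\), after using \eqref{eval} to fix individual values. This removes the need for every step that involves two cells. We do not treat his separate application to games.

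The other ingredients also have precedents. Confirming a convex polygon by touching each vertex and one point inside each edge is a familiar device in geometric probing; for that subject see \citet{DEY86} and \citet{CY87}, and for the recovery of polytopes from support-function values see \citet{AH16}. In a study of robust information aggregation, \citet{OIL26} normalize a known value function to vanish at degenerate beliefs and summarize it by its values at finitely many extremal beliefs. They also use the standard prior-weighted utility that appears in Section 4. Our experiments are erasure channels with state-dependent erasure probabilities, and the calibration in Corollary \ref{ordinal} is the standard gamble of \citet{vNM44}.

Finally, uniqueness is well known when all experiments are observed. One value function makes information uniformly more valuable than another exactly when their difference is convex; see \citet{JO84}, \citet{W22}, and the account in \citet{DL26}. Equal values of information therefore force an affine difference. That argument needs infinitely many comparisons, and we do not use it.

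\begin{thebibliography}{99}

\bibitem[Audet and Hare(2016)]{AH16}
Charles Audet and Warren Hare. Algorithmic construction of the subdifferential from directional derivatives. arXiv:1609.02928, 2016.

\bibitem[Cole and Yap(1987)]{CY87}
Richard Cole and Chee K. Yap. Shape from probing. \emph{Journal of Algorithms}, 8(1):19--38, 1987.

\bibitem[De Lara(2026)]{DL26}
Michel De Lara. Adding decision problem makes information more valuable. arXiv:2603.12763, 2026.

\bibitem[de Oliveira, Ishii, and Lin(2026)]{OIL26}
Henrique de Oliveira, Yuhta Ishii, and Xiao Lin. Robust aggregation of correlated information. arXiv:2106.00088, version of September 2026.

\bibitem[Dobkin, Edelsbrunner, and Yap(1986)]{DEY86}
David Dobkin, Herbert Edelsbrunner, and Chee K. Yap. Probing convex polytopes. In \emph{Proceedings of the 18th ACM Symposium on Theory of Computing}, 1986.

\bibitem[Jones and Ostroy(1984)]{JO84}
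Robert A. Jones and Joseph M. Ostroy. Flexibility and uncertainty. \emph{Review of Economic Studies}, 51(1):13--32, 1984.

\bibitem[Rockafellar(1970)]{R70}
R. Tyrrell Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[von Neumann and Morgenstern(1944)]{vNM44}
John von Neumann and Oskar Morgenstern. \emph{Theory of Games and Economic Behavior}. Princeton University Press, 1944.

\bibitem[Whitmeyer(2022)]{W22}
Mark Whitmeyer. Making information more valuable. arXiv:2210.04418, 2022.

\bibitem[Whitmeyer(2024)]{W24}
Mark Whitmeyer. Can one hear the shape of a decision problem? arXiv:2403.06344, 2024.

\end{thebibliography}
\end{document}
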